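\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,framed}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\U}{\mathcal{U}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\bl}{\boldsymbol{\ell}}

\title{Koopman Theory and the Exact Effective Number of Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Data-driven Koopman theory replaces the Koopman operator $\U$ of a Markov chain by a least squares fit computed along one sample path. For priors in the linear approximation spaces $A^{r,q}(L^2_\mu)$, Kurdila and Bobade bounded the error of this fit in terms of an effective number of samples. That number is of order $m^{c/(c+1)}$ when the strong mixing coefficients $\alpha(k)$ decay like $e^{-bk^c}$. This paper determines the effective number of samples, up to constants, for every mixing rate. With $\theta=2r/(2r+d)$, it is $e_*(m)=m/k_*$, where $k_*$ is the first lag at which the assumed bound on $\alpha(k)$ is at most $(k/m)^\theta$. For wavelet and piecewise polynomial priors of any order, in any dimension $d$, and with no condition on the stationary measure $\mu$, the minimax squared error is of order $e_*(m)^{-\theta}$. Extended Dynamic Mode Decomposition (EDMD) with clipped output attains it. Under exponential mixing $e_*(m)\approx m/(\log m)^{1/c}$, and no estimator removes the logarithm. The upper bound follows from an oracle inequality for EDMD that holds for every dictionary and every stationary chain, with absolute constants. We also give a version that is uniform over classes of observables, and a linear estimator that attains the same rate for spectral priors.
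\end{abstract}

\section{Introduction}
Models of dynamical systems are often fitted to a single long record of an experiment or a simulation. Successive entries of such a record are dependent. It is therefore natural to ask how many independent observations the record is worth.

Koopman theory gives this question a linear form. For a Markov chain on $\Omega$ with transition kernel $\mathbb{P}(dy,x)$, the Koopman operator is
\[
(\U f)(x):=\int_\Omega f(y)\,\mathbb{P}(dy,x).
\]
The EDMD algorithm \cite{WKR,KM} estimates $\U f$ from a path $z=(x_0,\dots,x_m)$ by least squares in a finite dimensional space. Kurdila and Bobade \cite{KB} derived rates for it from the prior that $\U f$ lies in a linear approximation space of order $r$ in $L^2_\mu$. Their concluding result concerns piecewise constants on an interval, an observable $f$ in the approximant space, and a chain with $\alpha(k)\le ae^{-bk^c}$. It reads\footnote{The bound is printed in \cite{KB} without the square on the norm. We read it for the squared norm, as in the result of \cite{BCDDT} from which it is derived.}
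\begin{equation}\label{eq:KB}
\E\|\U f-\U^{edmd}_{j,z}f\|_{L^2_\mu}^2\lesssim\Big(\frac{\log e(m)}{e(m)}\Big)^{2r/(2r+1)},\qquad e(m)\approx m^{c/(c+1)}.
\end{equation}
For expansions in $n$ orthonormal eigenfunctions they obtain a sample error of order $n/e(m)$. The number $e(m)$ comes from the concentration inequality of Modha and Masry \cite{MM}.

Larger effective numbers are known in some cases. The account in \cite{HFSS} obtains $m/(\log m)^2$ for $c\ge1$ from \cite{MPR}, and treats geometrically mixing chains with a single logarithm by means of \cite{Ad}. These are upper bounds on the error. Under the stronger hypothesis of $\beta$-mixing, distribution-free bounds follow by coupling with independent blocks \cite{BG}, at the price of a remainder of order $(m/k)\beta(k)$ or more. Rates close or equal to those for independent data can be recovered under further assumptions, such as density bounds \cite{BCV}, comparability of norms on the hypothesis class \cite{ZTPM,BN}, or bracketing conditions \cite{DM}. Recent bounds for learning dynamics from one trajectory assume uniform geometric ergodicity \cite{KVR} or a spectral gap \cite{KBVR}. To our knowledge, none of this work identifies the best rate for the priors and the mixing condition in Equation \eqref{eq:KB}. We do so here, for an arbitrary decay of $\alpha(k)$.

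\subsection{Types of Approximation Problems}
The kernel $\mathbb{P}$ is unknown throughout. Two cases are distinguished by what is known about $\mu$.

\medskip\noindent\underline{The case when an $L^2_\mu$-orthonormal basis is known:}
This is the setting of spectral priors. The exact Gram matrix is available, so an estimator can detect the directions that the path has sampled poorly.

\medskip\noindent\underline{The case when $\mu$ is unknown:}
This is the setting of Equation \eqref{eq:KB}. The measure may be singular, and the Gram matrix may be arbitrarily ill conditioned. We analyze EDMD itself, with no regularization and no thinning of the data.

\subsection{Approach and Philosophy}
An $L^2_\mu$ prior allows $\U f$ to vary by a constant amount on sets of small measure. A mixing condition allows the chain to visit such sets in rare bursts. The bursts that a path misses produce our lower bound. The argument adapts the unseen-point construction of \cite{EHKV} to a chain with a prescribed mixing rate.

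For the upper bound we delete a set of measure $O(\alpha(k))$, outside which the $k$-step chain has a spectral gap. Visits to the deleted set are treated as outliers. Each is charged separately, so their total cost is $\alpha(k)$. The deletion occurs only in the proof.

Several tools are borrowed. Deleting sparse cuts to obtain a gap is familiar in graph theory. It is used in \cite{HJLWZ} to pass from a weak Poincar\'e inequality to a Poincar\'e inequality on a large set; see also \cite{ALPW}. We need a version for induced, nonreversible chains on general spaces, and we prove it below. Our matrix estimate follows the method of \cite{GLSS}; a related short argument is in \cite{Ka}. The weights in Section \ref{sec:weights} are a continuous form of the reweighting in \cite{CLMMPS}, and the noise is handled by the method of mixtures \cite{APS}. A balance between a mixing coefficient and $k/m$ times a complexity also appears, for $\beta$-mixing, in \cite{DM}.

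\section{Overview of Primary Results}
A \emph{mixing profile} is a nonincreasing function $\bar\alpha:\mathbb{N}\to[0,1]$. For a given profile define
\begin{equation}\label{eq:estar}
\theta:=\frac{2r}{2r+d},\qquad k_*:=\min\{k\ge1:\bar\alpha(k)\le(k/m)^\theta\},\qquad e_*(m):=\frac{m}{k_*}.
\end{equation}
Note that $k_*\le m$. The main result, Theorem \ref{th:main}, states that over all stationary chains with $\alpha\le\bar\alpha$ and with $\U f$ in a ball of $A^{r,q}(L^2_\mu)$,
\[
\inf_{\hat g}\ \sup\ \E\|\U f-\hat g\|_{L^2_\mu}^2\ \approx\ e_*(m)^{-2r/(2r+d)}.
\]
The upper bound holds for every bounded $f$, and the lower bound holds already for the first Haar wavelet. The constants do not depend on the profile. In the setting of Equation \eqref{eq:KB} the rate is $((\log m)^{1/c}/m)^{2r/(2r+1)}$.

\subsection*{The case when an $L^2_\mu$-orthonormal basis is known}
Theorem \ref{th:orth} gives a linear estimator in any $n$-dimensional space whose sample error is
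\[
\min_k\Big(\frac{nk}{m}+\alpha(k)\Big).
\]
Theorem \ref{th:lower} provides the chains that make this trade-off unavoidable.

\subsection*{The case when $\mu$ is unknown}
Theorem \ref{th:edmd} gives the same sample error for clipped EDMD, with $n$ replaced by $n\log(2D)$. Here $D$ is the number of basis functions per cell of a partition. It is bounded for piecewise polynomials, and for wavelets that are cut along the dyadic grid. For a general dictionary $D=n$. We do not know whether the factor $\log(2n)$ can then be removed, as it can for independent samples \cite{MVZ}.

\subsection{Notation and Basic Definitions}
The state space $\Omega$ is standard Borel, and $(x_t)_{t\ge0}$ is a stationary Markov chain with marginal $\mu$. We set
\[
\alpha(k):=\sup_{A,A'}|\Pr(x_0\in A,\ x_k\in A')-\mu(A)\mu(A')|.
\]
For a Markov chain this is the usual strong mixing coefficient \cite{Br}. The empirical measure is $\mu_m:=\frac1m\sum_{t=0}^{m-1}\delta_{x_t}$. The norms of $L^2_\mu$ and $L^2_{\mu_m}$ are written $\|\cdot\|_\mu$ and $\|\cdot\|_m$, the uniform norm is $\|\cdot\|_\infty$, and $\dist(g,V):=\inf_{v\in V}\|g-v\|_\mu$. Before Section \ref{sec:rates}, the constants in $\lesssim$ are absolute.

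An \emph{observable} is a Borel function $f$ with $\|f\|_\infty\le1$. Its noise is $\xi_t:=f(x_{t+1})-\U f(x_t)$. Given $x_0,\dots,x_t$, this variable is centered and lies in an interval of length $2$.

A \emph{dictionary} is an $n$-dimensional space $V$ of everywhere defined, square integrable Borel functions. It has \emph{block size} $D$ if $V=\bigoplus_QV_Q$, where $Q$ runs over a finite Borel partition of $\Omega$, the functions in $V_Q$ vanish outside $Q$, and $1\le n_Q:=\dim V_Q\le D$. Every dictionary has block size $n$. We define
\[
\U_{V,z}f\in\operatorname*{argmin}_{v\in V}\sum_{t<m}\big(f(x_{t+1})-v(x_t)\big)^2,
\]
with ties resolved by the pseudoinverse in a fixed basis. On $V$ this linear operator is the EDMD operator. Clipping is denoted by $Tv:=\max(-1,\min(1,v))$.

For nested dictionaries $A_0\subset A_1\subset\cdots$, $r>0$ and $1\le q\le\infty$, the approximation seminorm is
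\[
|g|_{A^{r,q}(L^2_\mu)}:=\big\|\{2^{rj}\dist(g,A_j)\}_{j\ge0}\big\|_{\ell^q}.
\]

\section{Markov Chains, Strong Mixing, and Induced Koopman Operators}
In this section $1\le k\le m$ is fixed and $\alpha(k)\le10^{-3}$.

\subsection{The Induced Chain}
Let $\mu(G)>0$ and condition on $x_0\in G$. By Poincar\'e recurrence, the chain $x_0,x_k,x_{2k},\dots$ visits $G$ infinitely often. Its successive positions in $G$ form a Markov chain $y_1,y_2,\dots$, called the \emph{induced chain}. Since a first return map preserves the restricted measure, this chain is stationary with marginal $\nu:=\mu(\cdot\cap G)/\mu(G)$. Let $\U_G$ be its Koopman operator.

We use Cheeger's inequality in the form of Lawler and Sokal \cite{LS}. Suppose that a stationary reversible chain leaves each set of measure in $(0,1/2]$ in one step with conditional probability at least $\Phi$. Then its transition operator $P$ satisfies $(u,Pu)\le(1-\Phi^2/8)\|u\|^2$ for all centered $u\in L^2$.

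\begin{lemma}\label{lem:induced}
There is a Borel set $G$ with $\mu(\Omega\setminus G)\le8\alpha(k)$ such that $\|\U_Gu\|_{L^2_\nu}\le\frac{127}{128}\|u\|_{L^2_\nu}$ whenever $\int u\,d\nu=0$.
\end{lemma}
\begin{proof}
Put $\pi(A,A'):=\Pr(x_0\in A,x_k\in A')$ and
\[
\Psi(B):=\pi(B,B)-\mu(B)^2-\mu(B)/8.
\]
The family $\{B:\Psi(B)\ge0\}$ contains the empty set and is closed under increasing countable unions. Each member has measure at most $8\alpha(k)$. Choose members $B_1\subset B_2\subset\cdots$ such that $\mu(B_{i+1})$ is within $1/i$ of the supremum of the measures of members containing $B_i$. Their union $B$ is a member, and no member containing it has larger measure.

Let $G:=\Omega\setminus B$. For $A\subset G$ of positive measure we have $\Psi(A\cup B)<0\le\Psi(B)$. Expanding this gives
\begin{equation}\label{eq:prune}
\pi(A,A)+\pi(A,B)\le\mu(A)\big(\mu(A)+2\mu(B)+\tfrac18\big).
\end{equation}
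Let $\pi_G$ be the law of $(y_1,y_2)$. A step of the induced chain is either a direct step or begins with a step into $B$. Therefore
\begin{equation}\label{eq:exc}
\mu(G)\,\pi_G(A,A')\le\pi(A,A')+\pi(A,B)\qquad(A,A'\subset G).
\end{equation}
We claim that $\pi_G(A,A')\le3s/8$ whenever $s:=\nu(A)+\nu(A')\le1$. If $s\le1/8$, Equations \eqref{eq:prune} and \eqref{eq:exc}, applied to $A\cup A'$, give the bound $s(\frac14+16\alpha(k))\le3s/8$. If $s>1/8$, Equation \eqref{eq:exc} gives
\[
\pi_G(A,A')\le\nu(A)\nu(A')+\frac{9\alpha(k)}{1-8\alpha(k)}\le\frac s4+\frac1{100}\le\frac{3s}8.
\]

Now consider the chain on $G\times\{0,1\}$ that moves from the first copy to the second by the induced kernel, and back by its time reversal. It is reversible for the measure equal to $\nu/2$ on each copy. The set $(A\times\{0\})\cup(A'\times\{1\})$ has measure $s/2$. When $s\le1$, the stationary flow out of it is $s/2-\pi_G(A,A')\ge s/8$. So Cheeger's inequality holds with $\Phi=1/4$. Apply it to the function equal to $u'$ on the first copy and to $u$ on the second, where $u,u'$ are centered unit vectors of $L^2_\nu$. The result is $(u',\U_Gu)\le127/128$.
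\end{proof}

We fix this $G$ and put $\kappa:=2^{-11}$. The next lemma collects three consequences of the gap. They are of standard type, and we prove them in the forms required.

\begin{lemma}\label{lem:gap}
For every $N\ge1$ the induced chain has the following properties.
\begin{enumerate}
\item[(a)] If $h:G\to[0,1]$, then $\E\exp\big(\kappa\sum_{l\le N}h(y_l)\big)\le\exp\big(4\kappa N\int h\,d\nu\big)$.
\item[(b)] If $X$ takes values in the symmetric $D\times D$ matrices, $0\preceq X\preceq I$, and $\int X\,d\nu\succeq\delta I$, then
$\Pr\big(\lambda_{\min}(\sum_{l\le N}X(y_l))\le\kappa N\delta\big)\le De^{-\kappa N\delta}$.
\item[(c)] If $h\in L^2_\nu(G;\mathbb{R}^n)$ is centered, then $\E\max_{N'\le N}|\sum_{l\le N'}h(y_l)|^2\lesssim N\int|h|^2d\nu$.
\end{enumerate}
\end{lemma}
\begin{proof}
Norms are those of $L^2_\nu$, with the Frobenius norm on matrix values. Write $u=u_0+u_1$ with $u_0$ constant and $u_1$ centered. Lemma \ref{lem:induced}, applied to each real coordinate, gives
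\[
\|\U_Gu\|^2\le\|u_0\|^2+(1-16\kappa)\|u_1\|^2.
\]

(a) Let $\mathcal{M}$ be multiplication by $e^{\kappa h}$. Since $e^{2\kappa h}\le1+4\kappa h$,
\[
\|\mathcal{M}\U_Gu\|^2\le\|\U_Gu\|^2+8\kappa\|u_0\|^2\!\int h\,d\nu+8\kappa\|u_1\|^2\le\Big(1+8\kappa\!\int h\,d\nu\Big)\|u\|^2.
\]
The expectation in (a) equals $(1,(\mathcal{M}\U_G)^N1)$, which is at most $\|\mathcal{M}\U_G\|^N$.

(b) The multivariate Golden--Thompson inequality \cite{SBT} provides a probability density $\beta_0$ on $\mathbb{R}$ such that, for Hermitian matrices $H_l$,
\[
\log\Big\|\exp\sum_lH_l\Big\|_F\le\int\log\Big\|\prod_le^{(1+is)H_l}\Big\|_F\,\beta_0(s)\,ds.
\]
With $W_s:=e^{-(1+is)X/2}$, Jensen's inequality then yields
\[
\tr e^{-\sum_lX(y_l)}\le\int\|W_s(y_1)\cdots W_s(y_N)\|_F^2\,\beta_0(s)\,ds.
\]
Fix $s$, and let $\mathcal{M}u:=W_suW_s^*$ act on complex matrix valued functions. By the Markov property, the squared Frobenius norm above has expectation $(I,(\mathcal{M}\U_G)^NI)\le D\|\mathcal{M}\U_G\|^N$. We have $W_s^*W_s=e^{-X}\preceq I-8\kappa X$, and also $\|X^{1/2}\U_Gu\|^2\ge\frac\delta2\|u_0\|^2-\|u_1\|^2$. Since $\delta\le1$, it follows that
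\[
\|\mathcal{M}\U_Gu\|^2\le\|\U_Gu\|^2-8\kappa\|X^{1/2}\U_Gu\|^2\le(1-4\kappa\delta)\|u\|^2.
\]
Hence $\E\tr e^{-\sum_lX(y_l)}\le De^{-2\kappa N\delta}$, and Markov's inequality gives (b).

(c) The function $u:=\sum_{l\ge0}\U_G^lh$ satisfies $\|u\|\le128\|h\|$, and
\[
\sum_{l\le N'}h(y_l)=u(y_1)-u(y_{N'+1})+\sum_{l\le N'}\big(u(y_{l+1})-\U_Gu(y_l)\big).
\]
Bound $\max_l|u(y_l)|^2$ by the sum over $l\le N+1$, and apply Doob's inequality to the martingale on the right.
\end{proof}

\subsection{Retained Observations}
We now return to the full path. Define
\[
L:=\frac mk,\qquad\chi_t:=1_G(x_t)1_G(x_{t\bmod k}),\qquad\mu_m^\circ:=\frac1m\sum_{t<m}\chi_t\delta_{x_t},\qquad\tau:=1-\mu_m^\circ(\Omega).
\]
A time $t$ is \emph{retained} if $\chi_t=1$, and $\tau$ is the fraction of times discarded. The variable $\chi_t$ depends only on $x_0,\dots,x_t$. By stationarity,
\begin{equation}\label{eq:tau}
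\E\tau\le16\alpha(k).
\end{equation}

\begin{prop}\label{prop:path}
The following estimates hold.
\begin{enumerate}
\item[(a)] If $h:\Omega\to[0,1]$, then $\E\exp(\kappa L\int h\,d\mu_m^\circ)\le\exp(16\kappa L\int h\,d\mu)$.
\item[(b)] If $X$ takes values in the symmetric $D\times D$ matrices, $0\preceq X\preceq I$, and $\int_GX\,d\mu\succeq\delta I$, then
\[
\Pr\Big(\tau\le\tfrac18,\ \lambda_{\min}\Big(\int X\,d\mu_m\Big)<\frac{\kappa\delta}{16}\Big)\le4De^{-\kappa L\delta/4}.
\]
\item[(c)] If $h\in L^2_\mu(\Omega;\mathbb{R}^n)$, then $\E\big|\int h\,d\mu_m^\circ-(1-\tau)\int h\,d\nu\big|^2\lesssim L^{-1}\int|h|^2d\mu$.
\end{enumerate}
\end{prop}
\begin{proof}
Split the times $t<m$ into residue classes $i=0,\dots,k-1$ modulo $k$. Each class has between $L/2$ and $2L$ elements. If $x_i\notin G$, nothing in class $i$ is retained. Conditionally on $x_i\in G$, the retained states are an initial segment of a stationary induced chain. Let $S_i(h)$ be the sum of $h$ over them, so that $L\int h\,d\mu_m^\circ=\frac1k\sum_iS_i(h)$. Note also that $\nu\le2\mu$.

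Part (a) now follows from convexity of the exponential and Lemma \ref{lem:gap}(a). Part (c) follows from convexity of the square and Lemma \ref{lem:gap}(c), applied to $h-\int h\,d\nu$.

For (b) let $N:=\lceil L/4\rceil$. Say that class $i$ fails if $x_i\in G$ and the event in Lemma \ref{lem:gap}(b) occurs for its induced chain. By Markov's inequality, more than $k/4$ classes fail with probability at most $4De^{-\kappa L\delta/4}$. A class with fewer than $N$ retained times has more than $L/4$ discarded times. If $\tau\le1/8$, there are thus at most $k/2$ such classes. If also at most $k/4$ classes fail, then at least $k/4$ classes satisfy $S_i(X)\succeq(\kappa L\delta/4)I$. Summing over them and dividing by $m$ proves (b).
\end{proof}

\section{Approximations when an Orthonormal Basis is Known}
Let $\phi=(u_1,\dots,u_n)^T$ be an $L^2_\mu$-orthonormal basis of $V$, and put
\[
\hat\Sigma:=\int\phi\phi^Td\mu_m,\qquad\hat b:=\frac1m\sum_{t<m}f(x_{t+1})\phi(x_t),\qquad\tilde{\U}_{V,z}f:=\phi^T(\hat\Sigma\vee I)^{-1}\hat b.
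\]
Here $\hat\Sigma\vee I$ is obtained from $\hat\Sigma$ by raising each eigenvalue below $1$ to $1$. The estimator is linear in $f$ and has no tuning parameter.

\begin{theorem}\label{th:orth}
For every stationary chain, every observable $f$ and every $1\le k\le m$,
\[
\E\|\U f-\tilde{\U}_{V,z}f\|_\mu^2\lesssim\dist(\U f,V)^2+\frac{nk}m+\alpha(k).
\]
\end{theorem}
\begin{proof}
For any real numbers $a_t$, the Cauchy--Schwarz inequality shows that
\begin{equation}\label{eq:range}
\frac1m\sum_ta_t\phi(x_t)=\hat\Sigma^{1/2}e\quad\text{for some vector $e$ with}\quad|e|^2\le\frac1m\sum_ta_t^2.
\end{equation}
In particular $\hat c:=(\hat\Sigma\vee I)^{-1}\hat b$ has norm at most $1$, and the squared error is at most $4$. We may therefore assume that $\alpha(k)\le10^{-3}$.

Let $g:=\U f$, $b:=\int g\phi\,d\mu$, $v:=b^T\phi$ and $s:=\frac1m\sum_t\xi_t\phi(x_t)$. The squared error is $\|g-v\|_\mu^2+|\hat c-b|^2$. Orthogonality of martingale differences gives $\E|s|^2\le n/m$.

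Let $P$ be the spectral projection of $\hat\Sigma$ for the eigenvalues above $1$. From $\hat b-\hat\Sigma b=s+\int(g-v)\phi\,d\mu_m$ and Equation \eqref{eq:range},
\[
|P(\hat c-b)|\le|s|+\|g-v\|_m.
\]
By stationarity, $\E\|g-v\|_m^2=\dist(g,V)^2$.

On the complementary subspace, $(I-P)(\hat c-b)=(I-P)(\hat b-b)$. We write
\[
\hat b-b=s+\int g\phi\,d(\mu_m-\mu_m^\circ)+\int g\phi\,d\big(\mu_m^\circ-(1-\tau)\nu\big)+\int g\phi\,d\big((1-\tau)\nu-\mu\big).
\]
After $I-P$ is applied, the second term has squared norm at most $\tau$, by Equation \eqref{eq:range}. The third has mean square $\lesssim n/L$, by Proposition \ref{prop:path}(c). By Bessel's inequality, the squared norm of the fourth is at most
\[
\Big\|\frac{1-\tau}{\mu(G)}1_G-1\Big\|_\mu^2\lesssim\tau+\mu(\Omega\setminus G).
\]
Equation \eqref{eq:tau} completes the proof.
\end{proof}

\section{Approximations when $\mu$ is Unknown}
\subsection{Weights that Bound the Leverage}\label{sec:weights}
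A function in the dictionary may carry most of its norm on a set that the path never visits. The following weights remove this possibility at a small cost in measure.

\begin{lemma}\label{lem:weights}
Let $V$ be a dictionary, $A$ a Borel set and $\delta>0$. There is a Borel function $w:\Omega\to[0,1]$, vanishing outside $A$, such that
\[
\int_A(1-w)\,d\mu\le\delta\dim V,\qquad\delta\,w(x)v(x)^2\le\int wv^2d\mu\quad\text{for all }v\in V,\ x\in\Omega.
\]
\end{lemma}
\begin{proof}
Let $\psi$ be a column of basis functions, and let $\eta>0$. The map
\[
\Sigma\mapsto\eta I+\int_A\frac{\psi\psi^T}{1+\delta\psi^T\Sigma^{-1}\psi}\,d\mu
\]
is increasing in the positive definite matrix $\Sigma$ and in $\eta$. Its iterates starting from $\eta I+\int_A\psi\psi^Td\mu$ decrease to a fixed point $\Sigma_\eta\succeq\eta I$, which is increasing in $\eta$. Put $w_\eta:=1_A/(1+\delta\psi^T\Sigma_\eta^{-1}\psi)$. Then $\delta w_\eta\psi\psi^T\preceq\Sigma_\eta$ everywhere, and
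\[
\int_A(1-w_\eta)\,d\mu=\delta\tr\big(\Sigma_\eta^{-1}(\Sigma_\eta-\eta I)\big)\le\delta\dim V.
\]
As $\eta\downarrow0$, the functions $w_\eta$ decrease to a limit $w$, and $\Sigma_\eta\to\int w\psi\psi^Td\mu$. Both inequalities pass to the limit.
\end{proof}

\subsection{Error Bounds for EDMD}
\begin{theorem}\label{th:edmd}
Let the chain be stationary, let $V$ be a dictionary of dimension $n$ and block size $D$, and let $1\le k\le m$.
\begin{enumerate}
\item[(a)] For every observable $f$,
\[
\E\|\U f-T\U_{V,z}f\|_\mu^2\lesssim\dist(\U f,V)^2+\frac{nk\log(2D)}m+\alpha(k).
\]
\item[(b)] Let $\mathcal{F}$ be a family of observables that is separable in the uniform norm and has an $\epsilon$-net $\mathcal{N}\subset\mathcal{F}$ in that norm with $\#\mathcal{N}\le e^H$. Suppose that for each $f\in\mathcal{N}$ there is $v_f\in V$ with $\|\U f-v_f\|_\mu\le\epsilon$ and $\|v_f\|_\infty\le M$, where $M\ge1$. Then
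\[
\E\sup_{f\in\mathcal{F}}\|\U f-T\U_{V,z}f\|_\mu^2\lesssim\epsilon^2+\frac{nk\log(2D)}m+M^2\Big(\frac{Hk}m+\alpha(k)\Big).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
The squared error never exceeds $4$, so we may assume that $\alpha(k)\le10^{-3}$. By Equation \eqref{eq:tau}, the event $\mathcal{E}:=\{\tau\le1/8\}$ fails with probability at most $128\alpha(k)$. It suffices to bound the error on $\mathcal{E}$.

\emph{Step 1: a weight for each cell.} A union bound over the cells would cost a logarithm. To avoid it, each cell selects its own weight from a fixed list. For $\ell\ge1$ let
\[
\delta_\ell:=\frac{4(\ell+\log(8D))}{\kappa L}.
\]
Let $w=w_{Q,\ell}$ be given by Lemma \ref{lem:weights} for $V_Q$, $Q\cap G$ and $\delta_\ell$. Write $\|v\|_w^2:=\int wv^2d\mu$. By that lemma, a function $v\in V_Q$ with $\|v\|_w=0$ vanishes wherever $w>0$. Let $\phi=\phi_{Q,\ell}$ be a column of functions in $V_Q$ that form a $\|\cdot\|_w$-orthonormal basis modulo these null functions. Taking $v=\phi(x)^T\phi$ in the lemma gives $\delta_\ell w|\phi|^2\le1$ everywhere. Hence
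\[
h_{Q,\ell}:=\tfrac12\big((1-w)1_{Q\cap G}+\delta_\ell w|\phi|^2\big)
\]
takes values in $[0,1]$ and has $\mu$-integral at most $\delta_\ell n_Q$. Call $\ell$ \emph{admissible} for $Q$ if
\[
\|v\|_w^2\le\frac{16}\kappa\|v\|_m^2\ \text{ for all }v\in V_Q,\qquad\text{and}\qquad\int h_{Q,\ell}\,d\mu_m^\circ\le17\delta_\ell n_Q.
\]
The first condition is trivial if $\phi$ is empty. Otherwise Proposition \ref{prop:path}(b), with $X=\delta_\ell w\phi\phi^T$, shows that it fails on a part of $\mathcal{E}$ of probability at most $e^{-\ell}/2$. By Proposition \ref{prop:path}(a), the second fails with probability at most $e^{-\kappa L\delta_\ell}\le e^{-\ell}/2$. The least admissible index $\ell_Q^*$ is therefore almost surely finite on $\mathcal{E}$, and $\E[\ell_Q^*1_{\mathcal{E}}]\le2$. Consequently
\begin{equation}\label{eq:Delta}
\Delta:=\sum_Qn_Q\delta_{\ell_Q^*}\qquad\text{satisfies}\qquad\E[\Delta1_{\mathcal{E}}]\lesssim\frac{nk\log(2D)}m.
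\end{equation}
For a vector $\bl=(\ell_Q)$ of positive integers, we now let $w:=\sum_Qw_{Q,\ell_Q}$ and let $\phi$ be the concatenation of the $\phi_{Q,\ell_Q}$. At $\bl^*=(\ell_Q^*)$ we have, for all $v\in V$,
\begin{equation}\label{eq:good}
\begin{gathered}
\|v\|_w^2\le\frac{16}\kappa\|v\|_m^2,\qquad\int(1-w)\,d\mu\le8\alpha(k)+\Delta,\\
\int(1-w)\,d\mu_m^\circ\le34\Delta,\qquad\int w|\phi|^2d\mu_m^\circ\le34n.
\end{gathered}
\end{equation}

\emph{Step 2: the noise.} Fix $f$ and a deterministic $\bl$. Put
\[
b_t:=m^{-1/2}\chi_tw(x_t)\phi(x_t),\qquad S:=\sum_{t<m}\xi_tb_t,\qquad\Gamma:=\sum_{t<m}b_tb_t^T.
\]
The vector $b_t$ depends only on $x_0,\dots,x_t$. Hoeffding's lemma, applied conditionally at each time, gives $\E\exp(c^TS-\frac12c^T\Gamma c)\le1$ for every vector $c$. Integrating over a standard Gaussian $c$ shows that
\[
Y_{f,\bl}:=\det(I+\Gamma)^{-1/2}\exp\big(\tfrac12S^T(I+\Gamma)^{-1}S\big)
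\]
has expectation at most $1$. So does $Y_f:=\sum_{\bl}2^{-|\bl|}Y_{f,\bl}$, where $|\bl|:=\sum_Q\ell_Q$. Simultaneously for all $\bl$,
\[
S^T(I+\Gamma)^{-1}S\le\tr\Gamma+2|\bl|+2\log(1+Y_f).
\]
From here on take $\bl=\bl^*$. Then $\tr\Gamma\le34n$. Since $m\delta_\ell\ge\ell$, both $n$ and $|\bl^*|$ are at most $m\Delta$. Thus
\[
\frac1mS^T(I+\Gamma)^{-1}S\lesssim Z_f:=\Delta+\tau+\frac{\log(1+Y_f)}m.
\]
Any $u\in V$ agrees on $\{w>0\}$ with $c^T\phi$ for some $c$ with $|c|=\|u\|_w$. By Equation \eqref{eq:good}, $c^T(I+\Gamma)c\le\|u\|_w^2+\|u\|_m^2\lesssim\|u\|_m^2$. Therefore
\[
\Big|\frac1m\sum_t\chi_tw(x_t)\xi_tu(x_t)\Big|=\frac{|c^TS|}{\sqrt m}\lesssim\sqrt{Z_f}\,\|u\|_m.
\]
For the remaining part of the noise, note that $|\xi_t|\le2$ and $\frac1m\sum_t(1-\chi_tw(x_t))^2\le\tau+34\Delta$. The Cauchy--Schwarz inequality now gives
\begin{equation}\label{eq:noise}
\Big|\frac1m\sum_t\xi_tu(x_t)\Big|\lesssim\sqrt{Z_f}\,\|u\|_m\qquad\text{for all }u\in V.
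\end{equation}

\emph{Step 3: the error.} Let $v\in V$ and $u:=\U_{V,z}f-v$. The normal equations give
\[
\|u\|_m^2=\frac1m\sum_t\big(\U f(x_t)-v(x_t)+\xi_t\big)u(x_t).
\]
By Equation \eqref{eq:noise}, $\|u\|_m^2\lesssim\|\U f-v\|_m^2+Z_f$.

Let $f'$ be an observable with $\|f'-f\|_\infty\le\epsilon$. Then $\|\U f'-\U f\|_\infty\le\epsilon$. Since the fitted values are an orthogonal projection of the responses, also $\|\U_{V,z}f'-\U_{V,z}f\|_m\le\epsilon$. Because $|\U f'|\le1$, we have pointwise
\[
(\U f'-T\U_{V,z}f')^2\le4(1-w)+2(\U f'-v)^2+2w\,(\U_{V,z}f'-v)^2.
\]
Integrating and using Equation \eqref{eq:good}, we find that on $\mathcal{E}$
\begin{equation}\label{eq:final}
\|\U f'-T\U_{V,z}f'\|_\mu^2\lesssim\epsilon^2+\alpha(k)+\|\U f-v\|_\mu^2+\|\U f-v\|_m^2+Z_f.
\end{equation}

For (a), take $f'=f$, $\epsilon=0$, and a best approximation $v$ of $\U f$. Take expectations, using stationarity, Equations \eqref{eq:tau} and \eqref{eq:Delta}, and $\E\log(1+Y_f)\le1$.

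For (b), take $v=v_f$ and maximize the right side of Equation \eqref{eq:final} over $f\in\mathcal{N}$. By Jensen's inequality, $\E\max_f\log(1+Y_f)\le H+1$. The function $h_f:=(\U f-v_f)^2/(2M)^2$ takes values in $[0,1]$, and $\|\U f-v_f\|_m^2\le4M^2(\tau+\int h_f\,d\mu_m^\circ)$. Finally, Proposition \ref{prop:path}(a) gives
\[
\E\max_{f\in\mathcal{N}}\int h_f\,d\mu_m^\circ\le\frac1{\kappa L}\log\sum_{f\in\mathcal{N}}\E\exp\Big(\kappa L\int h_f\,d\mu_m^\circ\Big)\le\frac H{\kappa L}+\frac{4\epsilon^2}{M^2}.\qedhere
\]
\end{proof}

The estimator does not involve $k$, so both bounds may be minimized over $k$.

\begin{framed}
\begin{example}[Iterated Random Maps]
Let $x_{t+1}=F(x_t,\lambda_t)$, where the $\lambda_t$ are independent symbols from a finite alphabet. If $\mu$ has no atoms, every $k$-step kernel is singular with respect to $\mu$. Then $\beta(k)=1$ for all $k$, and bounds based on $\beta$-mixing say nothing. Such a chain can still be exponentially strongly mixing, as the random rotations of the sphere in \cite{LPS} show. Theorems \ref{th:orth} and \ref{th:edmd} apply to it.
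\end{example}
\end{framed}

\section{Lower Bounds for Approximation along a Sample Path}
Geometric holding times would violate profiles that decay quickly. We therefore use a shift register, which forgets its state completely after $k+1$ steps.

\begin{theorem}\label{th:lower}
Let $n\ge1$, $1\le k\le m$ and $0<p\le\min(1,nk/m)$. Let $S_i^\pm$, $0\le i\le n$, be disjoint infinite Borel sets, and let $f$ be an observable equal to $\pm1$ on $S_i^\pm$. There are stationary chains indexed by $\sigma\in\{-1,1\}^n$, with a common marginal $\mu$ and with Koopman operators $\U_\sigma$, that have the following properties.
\begin{enumerate}
\item[(a)] $\alpha(t)\le p$ for $t\le k$, and $\alpha(t)=0$ for $t>k$.
\item[(b)] The measure $\mu$ is carried by the sets $S_i^\pm$ and charges each of them. The function $\U_\sigma f$ is $\mu$-almost everywhere constant on each of these sets, and it lies within $\sqrt p$ of a constant in $L^2_\mu$.
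\item[(c)] Every estimator $\hat g$ based on $x_0,\dots,x_m$ satisfies $\max_\sigma\E_\sigma\|\U_\sigma f-\hat g\|_\mu^2\ge p/64$.
\end{enumerate}
\end{theorem}
\begin{proof}
Put $\rho:=p/(4k)$. A random letter equals $0$ with probability $1-\rho$, and is otherwise uniform on $\{\pm1,\dots,\pm n\}$. Let $\sigma$ act on letters by fixing $0$ and multiplying $\pm i$ by $\sigma_i$. This action preserves the law of a letter. The states are words $\zeta=(\zeta_0,\dots,\zeta_k)$, and one step of the chain is
\[
(\zeta_0,\dots,\zeta_k)\mapsto(\lambda,\sigma\zeta_0,\dots,\sigma\zeta_{k-1}),
\]
where $\lambda$ is a fresh letter. The product law $\mu$ is invariant for every $\sigma$.

Let $s(\zeta)$ be the sign of the first nonzero letter of $\zeta$, with $s=-1$ for the zero word. Let $i(\zeta)$ be the modulus of the first nonzero letter among $\zeta_0,\dots,\zeta_{k-1}$, with $i=0$ if there is none. Identify the words with distinct points of $\Omega$, placing $\zeta$ in $S_{i(\zeta)}^{s(\zeta)}$. From every other point of $\Omega$, let the chain jump according to $\mu$.

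For $t>k$ the state $x_t$ is independent of $x_0$. The nonzero words have total measure at most $(k+1)\rho\le p$. In the definition of $\alpha(t)$ we may replace $A$ by its complement, and so assume that it omits the zero word. The covariance is then at most $\mu(A)\le p$ in modulus. This proves (a).

A nonzero fresh letter has a symmetric sign. Hence
\[
\U_\sigma f(\zeta)=\begin{cases}(1-\rho)\,\sigma_{i(\zeta)}\,s(\zeta),&i(\zeta)\ge1,\\-(1-\rho),&i(\zeta)=0.\end{cases}
\]
Since $\mu\{i(\zeta)\ge1\}\le k\rho=p/4$, part (b) follows.

For (c), draw $\sigma$ uniformly and fix $i\ge1$. We have
\[
\mu\{i(\zeta)=i\}=\frac{1-(1-\rho)^k}n\ge\frac p{8n}.
\]
The path is a function of $\sigma$ and of $m+k+1\le3m$ independent letters. With probability at least $1-3m\rho/n\ge1/4$, none of these letters is $\pm i$. On that event the path does not depend on $\sigma_i$. Averaged over $\sigma_i$, the squared error at each word with $i(\zeta)=i$ is then at least $(1-\rho)^2\ge1/2$. Summing over $i$, the average risk is at least $n\cdot\frac14\cdot\frac p{8n}\cdot\frac12=p/64$.
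\end{proof}

\section{Exact Rates in the Approximation Spaces $A^{r,q}(L^2_\mu)$}\label{sec:rates}
Nested spaces $A_0\subset A_1\subset\cdots$ of bounded Borel functions on $\Omega=[0,1)^d$ form a \emph{multiscale family} with constant $C_0$ if the following conditions hold.
\begin{itemize}
\item The space $A_0$ contains the constants.
\item The space $A_j$ is spanned by functions whose supports have periodic diameter at most $C_02^{-j}$.
\item At most $C_0$ of these functions are not identically zero on any given dyadic cube of side $2^{-j}$.
\end{itemize}
Examples are dyadic piecewise polynomials and splines of any order, and the spaces generated by periodized Daubechies wavelets and compactly supported multiwavelets.

Cutting along the cubes $Q$ of side $2^{-j}$ gives the dictionary $V_j:=\bigoplus_Q1_QA_j\supset A_j$. It has block size at most $C_0$ and dimension at most $C_02^{dj}$. For the Haar family, and for discontinuous piecewise polynomials, $V_j=A_j$. Let $f_0$ equal $1$ where the first coordinate is below $1/2$, and $-1$ elsewhere.

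Fix $r,R>0$, $1\le q\le\infty$ and a profile $\bar\alpha$. Let $\mathcal{C}(f)$ be the class of stationary chains such that $\alpha(t)\le\bar\alpha(t)$ for all $t$ and $|\U f|_{A^{r,q}(L^2_\mu)}\le R$. With $e_*=e_*(m)$ as in Equation \eqref{eq:estar}, choose the level $j$ by
\[
2^j\le e_*^{1/(2r+d)}<2^{j+1}.
\]

\begin{theorem}[The Exact Effective Number of Samples]\label{th:main}
The following statements hold with constants that depend only on $r,d,R$ and $C_0$.
\begin{enumerate}
\item[(a)] For every multiscale family and every observable $f$,
\[
\sup_{\mathcal{C}(f)}\E\|\U f-T\U_{V_j,z}f\|_\mu^2\lesssim e_*(m)^{-2r/(2r+d)}.
\]
\item[(b)] For every multiscale family and every $m$ with $m^{-\theta}<\bar\alpha(1)$,
\[
\inf_{\hat g}\sup_{\mathcal{C}(f_0)}\E\|\U f_0-\hat g\|_\mu^2\gtrsim e_*(m)^{-2r/(2r+d)},
\]
where the infimum is over all estimators based on $x_0,\dots,x_m$.
\item[(c)] Suppose instead that $A_i$ is spanned by the first $2^{di}$ members of a known $L^2_\mu$-orthonormal system, or by all of them if there are fewer. Then the bound in (a) holds for $\tilde{\U}_{A_j,z}f$. For each $m$ as in (b), there are a measure $\mu$ and such a system for which (b) holds even among the chains with marginal $\mu$.
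\end{enumerate}
\end{theorem}
\begin{proof}
By the choice of $j$ and $k_*$,
\[
\dist(\U f,A_j)^2\le R^22^{-2rj}\lesssim e_*^{-\theta},\qquad\frac{2^{dj}k_*}m\le e_*^{-\theta},\qquad\alpha(k_*)\le e_*^{-\theta}.
\]
Theorems \ref{th:edmd}(a) and \ref{th:orth} with $k=k_*$ give the upper bounds.

For (b), the condition on $m$ means that $k_*\ge2$. Let $k:=k_*-1\ge k_*/2$. By the minimality of $k_*$,
\[
\bar\alpha(k)>(k/m)^\theta\ge\tfrac12e_*^{-\theta}.
\]
Let $J:=j+j_0$, where $j_0$ is large in terms of $C_0$ and $d$. We can choose $2(n+1)$ dyadic cubes $S_i^\pm$ of side $2^{-J}$, with $n\ge1$ and $n\gtrsim2^{dJ}$, such that $f_0=\pm1$ on $S_i^\pm$ and the mutual periodic distances exceed $C_02^{-J}$. Expand the constant $1$ in the spanning functions of $A_J$, and keep only the terms that are not identically zero on one chosen cube. The result equals $1$ on that cube and $0$ on the other chosen cubes. So $A_J$ matches any assignment of constants to them.

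We have $nk/m\gtrsim e_*^{-\theta}$. For a small constant $c_1>0$, the number $p:=c_1e_*^{-\theta}$ therefore satisfies $p\le\min(1,nk/m,\bar\alpha(k))$. The chains of Theorem \ref{th:lower} then obey $\alpha\le\bar\alpha$. Moreover, $\dist(\U_\sigma f_0,A_i)$ is at most $\sqrt p$ for $i<J$ and vanishes for $i\ge J$. Thus
\[
|\U_\sigma f_0|_{A^{r,q}(L^2_\mu)}\le\sqrt p\sum_{i<J}2^{ri}\lesssim\sqrt{c_1}.
\]
This is at most $R$ if $c_1$ is small enough. The chains then belong to $\mathcal{C}(f_0)$, and Theorem \ref{th:lower}(c) proves (b).

For the lower bound in (c), use the chains just constructed for the Haar family. Take an $L^2_\mu$-orthonormal basis of the span of the indicators of the $S_i^\pm$, beginning with the constant $1$. It has $2(n+1)\le2^{dJ}$ members, so the same estimate of the seminorm applies.
\end{proof}

The bound \eqref{eq:KB} concerns one observable at a time. For piecewise constants, the optimal rate holds uniformly over a smoothness class.

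\begin{corollary}
Let $\{A_i\}$ be the Haar family, and let $0<r\le s\le1$. Let $\mathcal{F}$ be any family of observables with $s$-H\"older constant at most $1$. If the chain belongs to $\mathcal{C}(f)$ for every $f\in\mathcal{F}$, then
\[
\E\sup_{f\in\mathcal{F}}\|\U f-T\U_{A_j,z}f\|_\mu^2\le C(r,s,d,R)\,e_*(m)^{-2r/(2r+d)}.
\]
\end{corollary}
\begin{proof}
Put $\epsilon:=R2^{-rj}$. The best approximation of $\U f$ in $A_j$ consists of cell averages, so Theorem \ref{th:edmd}(b) applies with $M=1$. The $\epsilon$-entropy of the H\"older ball is $O(\epsilon^{-d/s})$ \cite{KT}, so we may take $H\lesssim2^{dj}$. Now set $k=k_*$.
\end{proof}

\begin{framed}
\begin{example}[Exponential and Slower Mixing]
Solving Equation \eqref{eq:estar} gives the following orders as $m\to\infty$, for all $a,b,c,\gamma>0$.
\[
\begin{array}{c|c|c}
\bar\alpha(k)&e_*(m)&\text{minimax squared error}\\\hline
\min(1,ae^{-bk^c})&m/(\log m)^{1/c}&\big((\log m)^{1/c}/m\big)^{\theta}\\
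k^{-\gamma}&m^{\gamma/(\gamma+\theta)}&m^{-\gamma\theta/(\gamma+\theta)}\\
(1+\log k)^{-\gamma}&(\log m)^{\gamma/\theta}&(\log m)^{-\gamma}
\end{array}
\]
For $c=d=1$, the first row doubles the exponent of $m$ in Equation \eqref{eq:KB}.

If the profile is strictly positive, then $k_*\to\infty$. The rate $m^{-\theta}$ for independent samples \cite{BCDDT} is therefore attainable over these classes only when the profile vanishes from some lag onward. This is consistent with \cite{BCV,ZTPM}, since the lower bound uses the freedom to choose $\mu$.
\end{example}
\end{framed}

\begin{framed}
\begin{example}[General Dictionaries]
Let $A_i$ be arbitrary nested dictionaries with $\dim A_i\lesssim2^{di}$, such as trigonometric polynomials, and let $\mu$ be unknown. Apply Theorem \ref{th:edmd}(a) with $V=A_i$, $D=n$, $k=k_*$ and $2^i\approx(e_*/\log(2e_*))^{1/(2r+d)}$. On $\mathcal{C}(f)$, clipped EDMD then has mean squared error $\lesssim(\log(2e_*)/e_*)^\theta$. This is Equation \eqref{eq:KB} with $e_*(m)$ in place of $e(m)$, for every such family, every observable and every mixing profile.
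\end{example}
\end{framed}

\end{document}
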